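# The convex Ekeland principle in metrizable locally convex spaces, with applications to the Bishop–Phelps theorem in Fréchet spaces and to variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let X be a nonempty closed convex subset of a real metrizable locally convex space. We prove that Ekeland's principle for lower semicontinuous convex functions on X holds with a continuous seminorm as perturbation if and only if, for some continuous seminorm p, every p-Cauchy sequence in X has a weak cluster point. When this condition fails, some proper lower semicontinuous convex function with domain in X has no subgradient at any point. We then determine the real Fréchet spaces E in which the Bishop–Phelps theorem holds for all closed bounded convex sets: they are exactly those for which E″/E admits a continuous norm. In every other Fréchet space, each bounded set lies in a closed bounded convex set without proper support points.

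**Keywords** Ekeland's variational principle · Bishop–Phelps theorem · Support point · Subdifferential · Fréchet space · Variational inclusion

## 1 Introduction

In 1963, Bishop and Phelps [1] studied the following problem for a nonempty closed bounded convex subset C of a Banach space E:

(SP) Find $\bar x\in C$ and $\varphi\in E'\setminus\{0\}$ such that $\varphi(\bar x)=\sup\varphi(C)$.

They showed that the functionals which attain their supremum on C are dense in $E'$. Brøndsted and Rockafellar [4] extended the method to the variational inclusion

(VI) Find $\bar x\in E$ and $\varphi\in E'$ such that $\varphi\in\partial f(\bar x)$,

where f is proper, convex and lower semicontinuous (in short l.s.c.). Ekeland's variational principle [5] grew out of the same argument.

Outside Banach spaces both problems can be unsolvable. Klee [12] found an unbounded closed convex proper subset of $\mathbb R^{\mathbb N}$ with no support point, and a nowhere subdifferentiable convex function was derived from it in [4]. Peck [16] found a bounded set without support points in every product of a sequence of nonreflexive Banach spaces. Following Borwein and Tingley [3], Fonf [6] found one in every incomplete separable normed space. On the other hand, (SP) is solvable for bounded sets in every reflexive space, by weak compactness. To our knowledge, the Fréchet spaces in which the Bishop–Phelps theorem holds have not been determined.

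Lin [15, Theorem 4.4] gave an Ekeland principle for convex functions on topological vector spaces, attributed there to Lin and Du. When the perturbation is a continuous seminorm p, it solves the following problem for given $u\in X$ and $\varepsilon>0$:

(EVP) Find $\bar x\in X$ such that

(a) $\varepsilon p(\bar x-u)\le f(u)-f(\bar x)$, and

(b) $\varepsilon p(v-\bar x)\ge f(\bar x)-f(v)$ for all $v\in X$.

That theorem assumes no completeness, but it needs a coercivity condition formulated with compact sets. The principles of Hamel [8] and Qiu [18] need no compactness. Their perturbations, however, are gauges of bounded sets or families of seminorms, and in general these give no continuous subgradient. A solution of (EVP) always gives one. We are therefore led to ask on which sets X the problem (EVP) is solvable for all convex f.

In this paper, we answer this question for closed convex subsets of metrizable locally convex spaces (Theorem 3.2). The condition is that, for some continuous seminorm p, every p-Cauchy sequence in X has a weak cluster point. We next prove that a Fréchet space E satisfies the Bishop–Phelps theorem for bounded sets if and only if $E''/E$ has a continuous norm (Theorem 4.1). This contains Peck's theorem, and it also decides spaces which contain no infinite product. Finally, in Fréchet spaces, we couple (EVP)(b) with a fixed point constraint.

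Sufficiency of our condition holds in every locally convex space. It is proved by a reduction to Banach spaces, in the spirit of the theory of Tauberian operators [11]; see also Phelps [17] for support theorems in locally convex spaces. The main contribution is necessity, where a single set or function must defeat all continuous seminorms at once. This part uses metrizability.

## 2 Preliminaries

All spaces are real, locally convex and Hausdorff. For a closed convex set $X\subseteq E$, let $\Gamma(X)$ be the set of proper l.s.c. convex functions $f:E\to(-\infty,\infty]$ with $\operatorname{dom}f\subseteq X$. We write
$$\partial f(x)=\{\varphi\in E': f(v)\ge f(x)+\varphi(v-x)\text{ for all }v\in E\}.$$
A point of a convex set C is a *proper support point* if some $\varphi\in E'$, not constant on C, attains its supremum over C there.

For a continuous seminorm p, let $E_p$ be the Banach space obtained by completing $E/\ker p$, and let $\pi_p:E\to E_p$ be the canonical map. We identify $E_p'$ with the p-continuous functionals on E. If E is metrizable, we fix seminorms $p_1\le p_2\le\cdots$ defining its topology and write $E_n,\pi_n$.

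**Definition 2.1** A set $X\subseteq E$ is *weakly p-complete* if every p-Cauchy sequence in X has a $\sigma(E,E')$-cluster point in X.

Such a set is weakly q-complete for every continuous seminorm $q\ge p$. Closed subsets of Banach spaces are weakly $\|\cdot\|$-complete, and weakly compact sets are weakly 0-complete.

We use the theorems of Mazur, Mackey and Eberlein, and the following facts about a Fréchet space E; see [13]. The topology of the bidual $E''$ is given by the seminorms
$$p_n''(z)=\sup\{z(\varphi):|\varphi|\le p_n\},$$
and E is closed in $E''$. Bounded subsets of E are relatively $\sigma(E'',E')$-compact in $E''$. Each $z\in E''$ lies in the $\sigma(E'',E')$-closure of a bounded convex subset of E.

**Theorem 2.1** *Let h be a proper l.s.c. function on a Banach space.*

(1) [5] *If h is bounded below, $\xi_0\in\operatorname{dom}h$ and $\varepsilon>0$, there is $\xi$ such that $\varepsilon\|\xi-\xi_0\|\le h(\xi_0)-h(\xi)$ and $\varepsilon\|\eta-\xi\|\ge h(\xi)-h(\eta)$ for all $\eta$.*

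(2) [4, 19] *If h is convex, then $\operatorname{dom}\partial h$ is dense in $\operatorname{dom}h$ and $\partial h$ is maximal monotone.*

**Theorem 2.2** (Himmelberg [9]) *Let D be a nonempty convex subset of a locally convex space. If $T:D\multimap D$ has closed graph and nonempty convex values, all contained in one compact subset of D, then T has a fixed point.*

The next lemma is a standard consequence of the Hahn–Banach theorem.

**Lemma 2.1** *If f is convex, $x\in\operatorname{dom}f$ and $f(v)+\varepsilon p(v-x)\ge f(x)$ for all v, then some $\varphi\in\partial f(x)$ satisfies $|\varphi|\le\varepsilon p$.*

**Definition 2.2** Let $\theta>0$. A sequence $(w_j)$ in a Fréchet space is *$(m,\theta)$-escaping* if
$$\sup_J\ \operatorname{dist}\big(\xi,\operatorname{co}\{\pi_mw_j:j\ge J\}\big)\ge\theta\quad\text{for every }\xi\in E_m.$$
It is *m-escaping* if this holds for some $\theta>0$, and *escaping* if it is m-escaping for some m.

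The property is preserved by passing to a subsequence, by increasing m, and by adding a convergent sequence. Multiplication by $M>0$ replaces $\theta$ by $M\theta$. The following lemma is a form of James's criterion for weak compactness [10].

**Lemma 2.2** *Let E be a Fréchet space, and let $z\in E''\setminus E$ lie in the $\sigma(E'',E')$-closure of each of the sets $A_1,A_2,\ldots\subseteq E$. Then there is an escaping sequence with $w_j\in A_j$ for all j.*

*Proof* Choose m and $\theta>0$ with $\inf_{x\in E}p_m''(z-x)>2\theta$. Suppose $w_i$ and $\psi_i$ have been chosen for $i<j$. The norm of z on the annihilator of these $w_i$ in $E_m'$ is the $p_m''$-distance from z to their span. Hence there is $\psi_j$ with
$$|\psi_j|\le p_m,\qquad \psi_j(w_i)=0\ \ (i<j),\qquad z(\psi_j)>2\theta.$$
Choose $w_j\in A_j$ with $\psi_i(w_j)>2\theta$ for all $i\le j$.

Suppose the inequality of Definition 2.2 fails for some $\xi$. Then there are J, $v\in\operatorname{co}\{w_j:j<J\}$ and $v'\in\operatorname{co}\{w_j:j\ge J\}$ whose images are at distance less than $\theta$ from $\xi$. This gives $2\theta<\psi_J(v'-v)\le p_m(v'-v)<2\theta$, a contradiction. □

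## 3 Existence and nonexistence theorems

**Theorem 3.1** *Let X be a closed convex weakly p-complete subset of a locally convex space E. Let $f\in\Gamma(X)$ and $\varepsilon>0$.*

(1) *If f is bounded below, (EVP) has a solution for each $u\in\operatorname{dom}f$.*

(2) *If $\varphi\in E'$ and $f-\varphi$ is bounded below, there are $x\in X$ and $\psi\in\partial f(x)$ with $|\psi-\varphi|\le\varepsilon p$.*

(3) *The set $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$, and $\partial f$ is maximal monotone.*

*Proof* For a continuous seminorm $q\ge p$, define
$$f_q(\xi)=\inf\{f(x):\pi_qx=\xi\},\qquad \xi\in E_q,$$
with $\inf\emptyset=\infty$. Suppose $x_j\in X$, $\pi_qx_j\to\xi$ and $f(x_j)\to\alpha\in[-\infty,\infty)$. A weak cluster point x of $(x_j)$ satisfies $\pi_qx=\xi$. It also satisfies $f(x)\le\alpha$, since f is weakly l.s.c. Therefore $f_q$ is proper, convex and l.s.c., and its defining infimum is attained whenever it is finite.

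To prove (1), apply Theorem 2.1(1) to $f_p$ and $\pi_pu$. Lift the resulting point $\xi$ to $\bar x$ with $f(\bar x)=f_p(\xi)$. Since $f_p\circ\pi_p\le f$, this point solves (EVP). Assertion (2) follows from (1) and Lemma 2.1, applied to $f-\varphi$.

In the same way, if $\psi\in\partial f_q(\xi)$, then $\psi\in\partial f(x)$ for some x with $\pi_qx=\xi$. As q is arbitrary, Theorem 2.1(2) gives the density in (3).

Let $(x_0,\varphi_0)$ be monotonically related to the graph of $\partial f$, and let $q\ge p+|\varphi_0|$. Then $(\pi_qx_0,\varphi_0)$ is monotonically related to the graph of $\partial f_q$, so it belongs to that graph. Hence $f-\varphi_0$ has a minimizer $x_q$ with $q(x_q-x_0)=0$. The net $(x_q)$ converges to $x_0$, and the set of minimizers is closed. Thus $\varphi_0\in\partial f(x_0)$. □

Our first main result is the converse.

**Theorem 3.2** *Let X be a nonempty closed convex subset of a metrizable locally convex space E. The following are equivalent.*

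(1) *X is weakly p-complete for some continuous seminorm p.*

(2) *There is a continuous seminorm p such that (EVP) is solvable for all $f\in\Gamma(X)$ bounded below, all $u\in\operatorname{dom}f$ and all $\varepsilon>0$.*

(3) *For every $f\in\Gamma(X)$, the set $\operatorname{dom}\partial f$ is dense in $\operatorname{dom}f$ and $\partial f$ is maximal monotone.*

(4) *Every $f\in\Gamma(X)$ has a subgradient at some point.*

(5) *X is complete, and every nonempty closed convex subset of X which is not an affine subspace has a proper support point.*

Condition (1) can fail through bounded sequences, through unbounded sequences, or through incompleteness. We give one construction for each case. The idea of using a new failure of weak compactness for each seminorm goes back to Peck's example [16].

**Lemma 3.1** *Let S be a countable subset of a Fréchet space E. Suppose that, for every n, S contains a bounded $p_n$-Cauchy sequence with no weak cluster point in E. Then there is a nonempty closed bounded convex set $C\subseteq\overline{\operatorname{co}}\,S$ such that every $\varphi\in E'$ attaining its supremum on C is constant on S.*

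*Proof* Each of the given sequences has a cluster point in $E''\setminus E$. Applying Lemma 2.2 to its tails, we may assume that it is escaping.

Let $(a_k,b_k)_{k\ge1}$ run through $S\times S$, with each pair repeated infinitely often. Put $n_1=1$. Given $n_k$, choose a bounded escaping sequence $(w_{k,j})_{j\ge1}$ in S with
$$p_{n_k}(w_{k,j+1}-w_{k,j})\le 2^{-j}/k,$$
and then choose $n_{k+1}>n_k$ so that this sequence is $n_{k+1}$-escaping. Set
$$y_{k,j}=\tfrac12\big(w_{k,j}+(1-2^{-j})b_k+2^{-j}a_k\big)\in\operatorname{co}S .$$
For each k, the sequence $(y_{k,j})_j$ is bounded, $p_{n_k}$-Cauchy and $n_{k+1}$-escaping.

Choose $c_k>0$ with $\sum_kc_k=1$ and $\sum_kc_k\sup_jp_k(y_{k,j})<\infty$. Define
$$C=\Big\{\sum_kc_k\sum_j\lambda_{k,j}y_{k,j}:\ \lambda_{k,j}\ge0,\ \sum_j\lambda_{k,j}=1\text{ for all }k\Big\}.$$
The series in k converges in every seminorm, uniformly in $\lambda$. Thus C is a bounded convex subset of $\overline{\operatorname{co}}\,S$.

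The set C is closed. Indeed, let $x^i\in C$ have coefficients $\lambda^i_{k,j}$, and let $x^i\to x$. Passing to a subsequence, we may assume $\lambda^i_{k,j}\to\lambda_{k,j}$ for all k and j. If $\sum_j\lambda_{k,j}=1$, the k-th row converges in $\ell^1$. If this holds for every k, then $x\in C$.

Otherwise, let k be the first index with $\sum_j\lambda_{k,j}<1$. Put $m=n_{k+1}$ and
$$v_l^i=\sum_j\lambda^i_{l,j}\,\pi_my_{l,j}\in E_m .$$
For $l<k$, the sequence $(v_l^i)_i$ converges because the l-th row converges in $\ell^1$. For $l>k$ we have $n_l\ge m$, so $\pi_my_{l,j}$ tends to some $\eta_l$ as $j\to\infty$. Then
$$v_l^i=\eta_l+\sum_j\lambda^i_{l,j}(\pi_my_{l,j}-\eta_l)$$
also converges as $i\to\infty$. Since $\pi_mx^i=\sum_lc_lv_l^i$ converges, the remaining term $v_k^i$ converges to some $v\in E_m$. For each J, the point
$$\xi_J=\frac{v-\sum_{j<J}\lambda_{k,j}\pi_my_{k,j}}{1-\sum_{j<J}\lambda_{k,j}}$$
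therefore lies in $\overline{\operatorname{co}}\{\pi_my_{k,j}:j\ge J\}$. The denominators have a positive limit, so $(\xi_J)$ converges to a point lying in all these sets. This is impossible, since $(y_{k,j})_j$ is m-escaping. Hence C is closed.

Now let $\varphi$ be nonconstant on S, say $\varphi(b-a)=\beta>0$ with $a,b\in S$, and let $|\varphi|\le Lp_n$. Choose $k\ge n$ with $(a_k,b_k)=(a,b)$ and $L/k<\beta/2$. Then, for every j,
$$\varphi(y_{k,j+1})-\varphi(y_{k,j})\ge2^{-j-1}(\beta/2-L/k)>0 .$$
Given any point of C, shifting its k-th row of coefficients one place to the right strictly increases $\varphi$. So $\varphi$ does not attain its supremum on C. □

**Lemma 3.2** *Let $C_0$ be a separable closed convex subset of a Fréchet space E with the following property:*

(U) *for every n, the set contains a sequence which is $p_n$-bounded but unbounded in E.*

*Then there is a nonempty closed convex set $C\subseteq C_0$, not an affine subspace, such that every $\varphi\in E'$ attaining its supremum on C is constant on $C_0$.*

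*Proof* We construct closed convex sets $C_0\supseteq C_1\supseteq\cdots$, each satisfying (U), such that for $k\ge1$:

(a) $C_k$ is $p_k$-dense in $C_{k-1}$;

(b) a functional which is constant on $C_k$ is constant on $C_{k-1}$;

(c) a $p_k$-continuous functional which attains its supremum over $C_{k-1}$ at a point of $C_k$ is constant on $C_{k-1}$.

Suppose $C_{k-1}$ is given. Let c be a convergent infinite convex combination, with positive coefficients, of a dense sequence in $C_{k-1}$. A continuous functional which attains its supremum over $C_{k-1}$ at c is constant on $C_{k-1}$. Let D be the closure of $\pi_k(C_{k-1}-c)$ in $E_k$, and put
$$\gamma(x)=\inf\{t>0:\pi_k(x-c)\in tD\}.$$
This function is convex and l.s.c., with $\gamma(c)=0$ and $0\le\gamma\le1$ on $C_{k-1}$.

By (U) and Mackey's theorem, there are a $p_k$-bounded sequence $(w_j)$ in $C_{k-1}$ and $\psi_k\in E'$ with $\psi_k(w_j)\to+\infty$. Define
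$$h=\gamma+e^{-\psi_k},\qquad C_k=\{x\in C_{k-1}:h(x)\le1\}.$$

For $x\in C_{k-1}$ and $0<\delta<1/2$, let $x_j=(1-2\delta)x+\delta c+\delta w_j$. Then $\gamma(x_j)\le1-\delta$ and $\psi_k(x_j)\to\infty$, so $h(x_j)<1$ for large j. Also $p_k(x_j-x)=O(\delta)$ uniformly in j. This proves (a), and it provides a point $x_*\in C_k$ with $h(x_*)<1$.

If h is bounded on a set $A\subseteq C_{k-1}$, then $(1-\delta)x_*+\delta A\subseteq C_k$ for small $\delta>0$. Taking A to be a singleton proves (b). Taking A to be a sequence from (U), with n so large that $\psi_k$ is $p_n$-continuous, proves (U) for $C_k$.

For (c), let $\varphi$ attain its supremum at $x\in C_k$, and put $s=\varphi(x-c)\ge0$. Then $\varphi\le s$ on D. Since $\gamma(x)<1$, we get $s\le ts$ for some $t<1$. Hence $s=0$, and $\varphi$ is constant on $C_{k-1}$ by the choice of c.

Let $C=\bigcap_kC_k$. Given $x_{k-1}\in C_{k-1}$ and $\delta>0$, use (a) to choose $x_l\in C_l$ with $p_l(x_l-x_{l-1})<\delta2^{-l}$ for $l\ge k$. This sequence converges to a point of C. So C is nonempty and $p_k$-dense in $C_{k-1}$.

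Suppose $\varphi$ attains its supremum on C, and choose k so that $\varphi$ is $p_k$-continuous. Then $\sup\varphi(C)=\sup\varphi(C_{k-1})$. By (c) and (b), $\varphi$ is constant on $C_0$.

In particular, $\psi_1$ is not constant on C. Since $\psi_1\ge0$ on C, the set C is not an affine subspace. □

For incomplete normed spaces, the next lemma is closely related to Fonf's theorem [6].

**Lemma 3.3** *Let X be a closed convex subset of a metrizable locally convex space E. If X is not complete, there is a nonnegative $f\in\Gamma(X)$ with no subgradient at any point.*

*Proof* Let $\hat X$ be the closure of X in the completion of E, and fix $z\in\hat X\setminus E$. The set $P=\hat X\cap(E+(0,\infty)z)$ is convex and disjoint from E. Every $y\in X$ is a limit of the points $(1-\delta)y+\delta z\in P$.

Partition $\{2,3,\ldots\}$ into infinite sets $N_{i,l}$, $i,l\ge1$, with $\min N_{i,l}>i$. We define $z_i\in P$ and $t_i\ge0$ recursively, starting from $z_1=z$ and $t_1=0$.

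Once $z_i$ and $t_i$ are known, proceed as follows for each l. Write $N_{i,l}=\{j_1<j_2<\cdots\}$ and put $j_0=i$. Choose first $y_{i,l}\in X$, and then $z_{j_r}\in P$ for $r\ge1$, so that
$$p_l(y_{i,l}-z_i)<1/l,\qquad j_{r+1}\,p_{j_{r+1}}(z_{j_r}-y_{i,l})<2^{-r-2}/l\quad(r\ge0).$$
Put $t_{j_r}=t_i+(1-2^{-r})/l$. By the triangle inequality, every index $j=j_r\ge2$ has a predecessor $j^-=j_{r-1}<j$ with
$$j\,p_j(z_j-z_{j^-})<t_j-t_{j^-}.\tag{1}$$

For $\varphi\in E'$ and $x\in E$, define
$$g(\varphi)=\sup_i\big(\varphi(z_i)-t_i\big),\qquad f(x)=\sup_{\varphi\in E'}\big(\varphi(x)-g(\varphi)\big).$$
If $|\varphi|\le kp_k$, then (1) shows that the first supremum is attained, and only at indices $i\le k$. The function f is convex, l.s.c. and nonnegative, and by separation it equals $\infty$ outside X.

Letting $r\to\infty$ gives $f(y_{i,l})\le t_i+1/l$. Thus $f\in\Gamma(X)$. Since $y_{i,l}\to z_i$ as $l\to\infty$, we also obtain
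$$g(\varphi)=\sup_{x\in E}\big(\varphi(x)-f(x)\big).$$

Suppose $\varphi\in\partial f(x)$, and let I be the finite set of indices at which $g(\varphi)$ is attained. For any $\psi\in E'$ and all small $s>0$,
$$g(\varphi)+s\psi(x)\le g(\varphi+s\psi)=g(\varphi)+s\max_{i\in I}\psi(z_i).$$
By separation, $x\in\operatorname{co}\{z_i:i\in I\}\subseteq P$. This contradicts $x\in E$. □

*Proof of Theorem 3.2* Assume (1). Theorem 3.1 gives (2) and (3), and (3) implies (4). A Cauchy sequence with a weak cluster point converges to that point, so X is complete.

Let $C\subseteq X$ be nonempty, closed, convex and not affine. By separation, some $\varphi$ is bounded above and nonconstant on C. Apply Theorem 3.1(2) to the indicator function of C. For small $\varepsilon$, the resulting $\psi$ is nonconstant on C and attains its supremum there. This proves (5).

Now assume that (1) fails. We show that (5) fails and that some nonnegative $f\in\Gamma(X)$ has no subgradient. Then (3) and (4) fail, and so does (2), by Lemma 2.1.

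If X is incomplete, Lemma 3.3 applies. If X is complete, we may replace E by its completion. For each n, choose a $p_n$-Cauchy sequence in X with no weak cluster point. Either infinitely many of these sequences are bounded, or infinitely many are unbounded. Let $S\subseteq X$ be any countable set containing them all. As the seminorms increase, either Lemma 3.1 applies to S or Lemma 3.2 applies to $\overline{\operatorname{co}}\,S$.

We obtain a nonempty closed convex set $C\subseteq\overline{\operatorname{co}}\,S$ on which only functionals constant on S attain their supremum. This set is not affine; in the case of Lemma 3.1, it is bounded and cannot be a singleton. It has no proper support point, so (5) fails.

The set $X\times[0,1]$ also fails (1). Apply the same construction to it, with S containing $(x_0,0)$ and $(x_0,1)$ for some $x_0\in X$. For the resulting set C, put
$$f(x)=\inf\{t:(x,t)\in C\}.$$
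Since $[0,1]$ is compact, $f\in\Gamma(X)$ and finite infima are attained. If $\varphi\in\partial f(x)$, then $(v,t)\mapsto\varphi(v)-t$ attains its supremum on C at $(x,f(x))$. This functional is not constant on S, a contradiction. □

## 4 Applications to the Bishop–Phelps theorem in Fréchet spaces

**Theorem 4.1** *For a Fréchet space E, the following are equivalent.*

(1) *$E''/E$ admits a continuous norm.*

(2) *There is one continuous seminorm p for which every closed bounded convex subset of E is weakly p-complete.*

(3) *For every nonempty closed bounded convex set C, the functionals attaining their supremum on C are dense in the strong dual of E.*

(4) *Every closed bounded convex set with more than one point has a proper support point.*

*If these conditions fail, then every bounded set $A\subseteq E$ is contained in a closed bounded convex set C such that only functionals vanishing on C attain their supremum on C.*

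*Proof* Condition (1) means that, for some n,
$$z\in E''\ \text{ and }\ \inf_{x\in E}p_n''(z-x)=0\quad\Longrightarrow\quad z\in E.\tag{2}$$
Assume this. A bounded $p_n$-Cauchy sequence $(x_j)$ has a $\sigma(E'',E')$-cluster point z, and
$$p_n''(z-x_j)\le\limsup_ip_n(x_i-x_j)\to0 .$$
So $z\in E$, and the second condition of the theorem holds with $p=p_n$.

That condition implies (3), by Theorem 3.1(2) for indicator functions. Condition (3) implies (4), because the functionals separating two given points form a nonempty open set.

It remains to prove the last assertion when (1) fails. Applied to a set A with two points, it shows that (4) fails.

*Step 1: escaping sequences.* Fix n, and choose $z\in E''\setminus E$ violating the displayed implication (2). Its restriction to $E_n'$ is given by some $\xi\in E_n$. Let $B_0\subseteq E$ be a bounded convex set whose $\sigma(E'',E')$-closure contains z.

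For every convex $\sigma(E'',E')$-neighborhood W of z, the point $\xi$ lies in the weak closure of $\pi_n(B_0\cap W)$. By Mazur's theorem it lies in the norm closure. Thus z is in the $\sigma(E'',E')$-closure of each set
$$A_j=\{x\in B_0:\|\pi_nx-\xi\|<1/j\}.$$
Lemma 2.2 gives a bounded, $p_n$-Cauchy, escaping sequence.

Fix one such sequence for each n, scaled so that its terms satisfy $p_n\le1$. Their union is then bounded. Let B be a closed bounded absolutely convex set containing this union and 2A.

*Step 2: construction of C.* Put $n_1=1$. Suppose $n_k$ and the sequences $(w_{l,j})_j$ for $l<k$ are given. The $n_k$-th sequence of Step 1 is $(n_{k+1},\theta)$-escaping for some $n_{k+1}>n_k$ and $\theta>0$. Put
$$R_k=1+\sup p_{n_{k+1}}(B)+\sum_{l<k}\sup_jp_{n_{k+1}}(w_{l,j}),$$
and choose M with $M\theta>R_k$. Pass to a subsequence $(x_j)$ such that $w_{k,j}=M(x_j-x_1)$ satisfies
$$p_{n_k}(w_{k,j+1}-w_{k,j})\le4^{-k}2^{-j}.$$
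Then $w_{k,1}=0$ and $p_{n_k}(w_{k,j})\le4^{-k}$. The sequence $(w_{k,j})_j$ is bounded and $(n_{k+1},M\theta)$-escaping. Define
$$A_{k,j}=w_{k,j}+2^{-k}(1-2^{-j})B,\qquad D_k=\operatorname{co}\bigcup_jA_{k,j},\qquad C=\overline{\Big\{\sum_ky_k:y_k\in D_k\Big\}}.$$
For $k\ge n$ we have $\sup p_n(D_k)\le4^{-k}+2^{-k}\sup p_n(B)$. Hence the series converge, and C is closed, bounded and convex. Taking $j=1$ for all k shows that $C\supseteq\frac12B\supseteq A$. Moreover, C lies in the closed linear span of B.

*Step 3: nonattainment.* Suppose $\varphi$ does not vanish on C. Then $\beta=\sup\varphi(B)>0$. Let $|\varphi|\le Lp_n$, and fix $k\ge n$ with $L4^{-k}<2^{-k-1}\beta$. The numbers
$$s_j=\sup\varphi(A_{k,j})=\varphi(w_{k,j})+2^{-k}(1-2^{-j})\beta$$
are then strictly increasing.

Suppose $\varphi$ attains its supremum on C at x. Choose $x^i=\sum_ly_l^i\to x$ with $y_l^i\in D_l$. Since $\sup\varphi(C)=\sum_l\sup\varphi(D_l)$, we have $\varphi(y_k^i)\to\sup_js_j$.

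Write $y_k^i$ as a convex combination of points of the sets $A_{k,j}$, with coefficients $\lambda^i_j$. Since $(s_j)$ is strictly increasing, $\lambda_j^i\to0$ as $i\to\infty$ for each j. Put $m=n_{k+1}$ and $v^i=\sum_j\lambda^i_jw_{k,j}$. For each J, the $p_m$-distance from $v^i$ to $\operatorname{co}\{w_{k,j}:j\ge J\}$ tends to 0. On the other hand,
$$p_m(x^i-v^i)\le\sup p_m(B)+\sum_{l<k}\sup_jp_m(w_{l,j})+\sum_{l>k}4^{-l}\le R_k .$$
Thus the $p_m$-distance from x to each of these convex hulls is at most $R_k<M\theta$. This contradicts the escaping property. □

**Corollary 4.1** *Let E be a Fréchet space containing a bounded set with dense linear span. If $E''/E$ has no continuous norm, then E contains a nonempty closed bounded convex set on which no nonzero continuous functional attains its supremum.*

*Proof* Take this bounded set as A in Theorem 4.1. □

Separable Fréchet spaces and countable products of Banach spaces contain such a bounded set. Together with the next result, Corollary 4.1 therefore contains Peck's theorem.

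**Corollary 4.2** *Let I be any index set, and let $F_i$ be a Fréchet space for each $i\in I$. Then $\prod_{i\in I}F_i$ has property (3) of Theorem 4.1 if and only if every $F_i''/F_i$ admits a continuous norm and all but finitely many $F_i$ are reflexive.*

*Proof* For sufficiency, let p be the sum of the seminorms given by Theorem 4.1(2) on the nonreflexive factors. By Eberlein's theorem, each coordinate projection of a bounded p-Cauchy sequence is relatively weakly compact. Tychonoff's theorem gives a weak cluster point, and Theorem 3.1(2) applies.

Conversely, (3) implies (4), and (4) passes to closed subspaces. So Theorem 4.1 applies to each factor and to each countable subproduct. A product of a sequence of nonreflexive factors fails condition (2) of that theorem. Indeed, each continuous seminorm vanishes on some factor, and this factor contains a bounded sequence with no weak cluster point. □

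**Example 4.1** For $1<r\le\infty$, consider $E=L^1(\mathbb R)\cap L^r_{\rm loc}(\mathbb R)$ with the norms
$$p_n(x)=\|x\|_{L^1(\mathbb R)}+\|x\|_{L^r(-n,n)}.$$
The conditions of Theorem 4.1 hold if and only if $r<\infty$.

For $r<\infty$, a bounded $L^1$-Cauchy sequence converges in $L^1$. It also converges weakly to the same limit in each $L^r(-n,n)$, and hence weakly in E.

For $r=\infty$, the characteristic functions of the intervals $(n,n+1/j)$, $j\ge1$, form a bounded $p_n$-null sequence. Its only possible weak cluster point is 0. Mazur's theorem excludes this point, since every convex combination has essential supremum 1 on $(n,n+1)$.

The latter space has a continuous norm, so it contains no infinite product of nonzero spaces. Peck's theorem thus applies to none of its subspaces.

## 5 Existence theorems with fixed point constraints and variational inclusions

Lin [15, Theorem 4.5] proposed to combine (EVP) with a constraint $\bar x\in T(\bar x)$. These requirements need not be compatible: take $X=[0,1]$, $T\equiv\{1\}$, $f(x)=x$, $u=0$ and $p=0$. The following version uses two variables and retains (EVP)(b). Its proof adapts the Borwein–Preiss iteration [2], in the parametric form used by Georgiev [7] in Banach spaces.

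**Theorem 5.1** *Let X be a closed convex weakly p-complete subset of a Fréchet space, and let $f\in\Gamma(X)$. Let Y be a nonempty compact convex subset of a locally convex space. Let $g:X\times Y\to\mathbb R$ and $T:X\times Y\multimap Y$, and put $h(x,y)=f(x)+g(x,y)$. Suppose that*

(1) *for each y, $g(\cdot,y)$ is convex and l.s.c., and $h(\cdot,y)$ is bounded below;*

(2) *$\sup_{x\in X}|g(x,y')-g(x,y)|\to0$ as $y'\to y$;*

(3) *T has nonempty convex values, and its graph is closed when X carries the weak topology.*

*Then for each $\varepsilon>0$ there are $\bar x\in\operatorname{dom}f$ and $\bar y\in T(\bar x,\bar y)$ such that*
$$\varepsilon p(v-\bar x)\ge h(\bar x,\bar y)-h(v,\bar y)\quad\text{for all }v\in X.$$

*Proof* Put $h_1=h$ and $\delta_k=\varepsilon8^{-k}$. Suppose $h_k$ is convex in x and depends continuously on y, uniformly in $x\in\operatorname{dom}f$. Then $m_k(y)=\inf h_k(\cdot,y)$ is continuous. A finite partition of unity and convexity give a continuous map $x_k:Y\to\operatorname{dom}f$ with $h_k(x_k(y),y)\le m_k(y)+\delta_k$. Define
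$$h_{k+1}(x,y)=h_k(x,y)+\varepsilon2^{-k}p(x-x_k(y)).$$
Then $m_{k+1}\le m_k+\delta_k$. Evaluating $h_{k+1}$ at $x_{k+1}(y)$ gives
$$p(x_{k+1}(y)-x_k(y))\le2\cdot4^{-k}.$$

Let $H=\lim_kh_k$. This function is convex and l.s.c. in x, and it has the same uniform continuity property in y. Moreover $H(x_k(y),y)\le m_k(y)+4\delta_k$. Consequently,
$$H(x,y)\le\inf H(\cdot,y)+\delta_k\quad\Longrightarrow\quad p(x-x_k(y))\le5\cdot4^{-k}.$$
So every minimizing sequence of $H(\cdot,y)$ is p-Cauchy. The set $M(y)$ of minimizers is therefore nonempty and convex. The graph of M is closed when X carries the weak topology.

Let $v_j\in M(y_j)$, and let y be a cluster point of $(y_j)$. Along a subsequence, $H(\cdot,y_j)\to H(\cdot,y)$ uniformly on $\operatorname{dom}f$. The corresponding subsequence of $(v_j)$ minimizes $H(\cdot,y)$, so it has a weak cluster point. By Eberlein's theorem, $M(Y)$ is relatively weakly compact.

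Theorem 2.2 now gives a fixed point $(\bar x,\bar y)$ of $(x,y)\mapsto M(y)\times T(x,y)$. The perturbation added to h is $\varepsilon$-Lipschitz in x with respect to p, so minimality of $\bar x$ yields the stated inequality. □

**Corollary 5.1** *Let E be a Fréchet space such that $E''/E$ has a continuous norm, and let p be as in Theorem 4.1(2). Let $X\subseteq E$ be closed, bounded and convex, and let $f\in\Gamma(X)$. Let $Y\subseteq E'$ be convex and strongly compact. Suppose $F:X\multimap Y$ has nonempty convex values and closed graph, where X carries the weak topology. Then for each $\varepsilon>0$ there are $\bar x\in X$ and $\varphi\in E'$ such that*
$$\varphi\in\partial f(\bar x)+F(\bar x),\qquad|\varphi|\le\varepsilon p .$$

*Proof* The function f has a continuous affine minorant, so $f+y$ is bounded below for each $y\in Y$. Apply Theorem 5.1 with $g(x,y)=y(x)$ and $T(x,y)=F(x)$, and then Lemma 2.1. □

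**Remark 5.1** The assumption on $E''/E$ is necessary. If it fails, Theorem 4.1 gives a closed bounded convex set X violating condition (5) of Theorem 3.2. Then some $f\in\Gamma(X)$ has empty subdifferential everywhere, and the inclusion has no solution for any F and any $\varphi$. This contrasts with the ordinary Ekeland principle and its characterization of metric completeness [14]: the set X is complete, yet (EVP) fails on it for every continuous seminorm.
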